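\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=.95in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\vec}[1]{\boldsymbol{\mathbf{#1}}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\ALG}{ALG}
\DeclareMathOperator{\LW}{LW}
\DeclareMathOperator{\tp}{top}
\newcommand{\E}{\mathbb{E}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\Won}{W_{\mathrm{on}}}

\begin{document}

\title{\bfseries Random Markups and the Limits of Posted Prices\\ in Generalized Prophet Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Kroll and Reiffenh\"auser recently studied online auctions in which the valuation, budget and price sensitivity of each agent are all random. When budgets or value maximizers are present, their main theorem shows that $(\lambda,\mu)$-utility-bounded prices obtain a $\lambda/(1+\mu)$ fraction of the optimal liquid welfare. We raise this fraction to $\lambda(1-e^{-\mu})/\mu$ by multiplying each agent's prices by an independent random markup. We require the utility bound to hold for every feasible outcome, as it does in each of their applications. Under this hypothesis, the factor $(1-e^{-\mu})/\mu$ is optimal among all posted-price mechanisms, for every $\mu>0$.

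For XOS agents, the competitive ratio improves from $4$ to $3.147$ with randomly marked-up item prices, and to $3.635$ with one deterministic vector of static anonymous item prices. For finitely supported subadditive agents, it improves from $8$ to $6.328$ with dynamic bundle prices. We also answer their open question negatively. If budgets or any price sensitivity below $1$ are allowed, no posted-price mechanism is $2$-competitive, even for unit-demand agents. With budgets or value maximizers, the ratio is at least $2.188$.
\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Background and Motivation}

Prophet inequalities measure how much welfare a seller loses by serving buyers one at a time. In an online combinatorial auction, the buyers have independent random valuations, and each chooses a bundle of the remaining items at posted prices. If the valuations are XOS and the buyers maximize value minus payment, item prices obtain half of the expected optimal welfare, which is best possible \cite{FGL15}.

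Many buyers behave differently. An automated bidder may maximize value subject only to not paying more than it receives, and most buyers have a budget. Kroll and Reiffenh\"auser \cite{KR26} gave one model for these cases. An agent has a random valuation $v$, budget $B$ and price sensitivity $\sigma\in[0,1]$. It maximizes value minus $\sigma$ times payment, and never pays more than its value or its budget. Performance is measured by liquid welfare, in which each value is capped at the budget.

Their analysis rests on \emph{$(\lambda,\mu)$-utility-bounded} (UB) prices. These are prices for which the utility available to the agents, plus $\mu$ times the revenue, covers a $\lambda$ fraction of the optimum. Let $\smin$ be the lowest price sensitivity, taken to be $0$ if there are budgets. Their main theorem \cite[Theorem 3.3]{KR26} states that such prices obtain the fraction
\begin{equation}\label{eq:KR}
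\frac{\lambda}{\max\{1,\,1+\mu-\smin\}}
\end{equation}
of the optimum. For XOS agents this gives a competitive ratio of $4$, matching the earlier bounds for value maximizers \cite{DMZ22} and for budgeted utility maximizers \cite{FLP19}. They show that no fixed multiple of the prices of \cite{FGL15} does better. They close by asking whether the ratio $2$ is attainable for objectives other than utility maximization.

\subsection{Our Results}

We improve \eqref{eq:KR}, obtain ratios below $4$ for XOS agents, and show that $2$ is unattainable. Table~\ref{tab} lists the resulting ratios.

\paragraph{Random Markups.}
A value maximizer may spend its whole surplus on items that add almost nothing to its value. High prices limit the number of items wasted in this way, but they also turn away agents whom the seller should serve. We hedge between these two losses by multiplying all prices shown to an agent by one random number, drawn afresh for each agent.

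Markups change what the agents buy, so we need the utility bound to hold for every feasible outcome and not just for the outcome of the original prices. We call such prices \emph{pathwise UB}. The pricing rules in all applications of \cite{KR26} have this property, with unchanged parameters.

\begin{theorem}[Informal version of Theorems~\ref{thm:main} and~\ref{thm:tight}]
With random markups, a pathwise $(\lambda,\mu)$-UB pricing rule obtains at least the fraction
\[
\lambda\cdot\frac{1-e^{-\mu}}{\mu}
\]
of the optimal liquid welfare, for arbitrary budgets and price sensitivities. For every $\mu>0$, no posted-price mechanism guarantees a larger factor than $(1-e^{-\mu})/\mu$ under this hypothesis.
\end{theorem}

The full theorem also depends on $\smin$, and it is strictly stronger than \eqref{eq:KR} whenever $\smin<\min\{1,\mu\}$. In all other cases, \eqref{eq:KR} already equals its value for utility maximizers. We prove optimality only for $\smin=0$, a case that includes all budgeted instances.

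\paragraph{XOS Combinatorial Auctions.}
Let $\Gamma=3.1461\ldots$ be the solution of $\Gamma-\ln\Gamma=2$ with $\Gamma>1$. Applying markups to the item prices of \cite{FGL15} gives a $\Gamma$-competitive mechanism for every arrival order (Theorem~\ref{thm:xos}). All agents face the same distribution over price vectors, but not the same realization. If a single deterministic price vector is required, a separate argument still gives the ratio $3.635$ (Theorem~\ref{thm:static}).

\paragraph{Lower Bounds.}
For XOS agents, a $2$-competitive posted-price mechanism exists only when all agents are budget-free utility maximizers (Theorem~\ref{thm:lower}). The lower bounds use unit-demand agents, and they allow randomized, adaptive and personalized bundle prices. With budgets or with value maximizers, the ratio is at least $2.188$.

\paragraph{Subadditive Auctions and Balanced Prices.}
In every downward-closed allocation problem, posted prices obtain a $1-1/e$ fraction of the best online liquid welfare (Corollary~\ref{cor:online}). Combined with \cite{KMRS26}, this improves the bound for finitely supported subadditive agents. For $(\alpha,\beta)$-balanced prices we obtain the ratio $T>1$ with $T-\ln T=1+\alpha\beta$, where \eqref{eq:KR} gives $(1+\sqrt{\alpha\beta})^2$ (Theorem~\ref{thm:balanced}).

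\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Setting & Previous & This paper\\
\hline
XOS, item prices with random markups & $4$ \cite{KR26} & $3.147$\\
XOS, deterministic static anonymous item prices & $4$ \cite{KR26} & $3.635$\\
XOS with a matroid constraint & $4$ \cite{KR26} & $3.147$\\
Subadditive with finite support, dynamic bundle prices & $8$ \cite{KMRS26} & $6.328$\\
MPH-$k$, item prices with random markups & $4k$ \cite{KR26} & $(4k-2)/(1-e^{1-2k})$\\
\hline
Lower bound for all posted prices, unit-demand & $2$ \cite{KS77} & $2.188$\\
\hline
\end{tabular}
\caption{Competitive ratios with arbitrary budgets and price sensitivities.}\label{tab}
\end{table}

\subsection{Further Related Work}

\paragraph{Prophet Inequalities.}
The single-item inequality goes back to Krengel and Sucheston \cite{KS77}. We use the decomposition of welfare into revenue and utility from \cite{KW12,FGL15}, and its general form, balanced prices, from \cite{DFKL20}. For subadditive agents, Correa and Cristi \cite{CC23} proved the first constant ratio, $6$. Kroll, MacRury, Reiffenh\"auser and Sundaram \cite{KMRS26} lowered it to $4$, and deduced the ratio $8$ for liquid welfare from \cite{KR26}.

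\paragraph{Value Maximizers and Budgets.}
Liquid welfare was introduced in \cite{DP14}. Deng, Mirrokni and Zhang \cite{DMZ22} showed that, in their model of value maximizers, anonymous prices cannot give a $1/2$-approximation. Our lower bounds also cover personalized and adaptive prices. Jiang and Skoulakis \cite{JS26} study the revenue of anonymous prices for mixed objectives.

\paragraph{Randomized Prices and Smoothness.}
Random price scales are a standard tool for revenue maximization; see \cite{BBM08}. For $\smin=0$ and after a change of variables, our markup has density proportional to $1/(1-x)$. This is the density of the deviating bid in the smoothness analysis of first-price auctions by Syrgkanis and Tardos \cite{ST13}. Here the seller uses it to set prices. The constants $3.146$ and $2.188$ have appeared before, as price-of-anarchy bounds for uniform-price auctions \cite{KMST13,BMTT17}, and the second also for first-price auctions with autobidders \cite{DMMZZ22}. The nested demands in our hard instances resemble the triangular instance of Karp, Vazirani and Vazirani \cite{KVV90}.

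\section{Preliminaries}

\paragraph{Problem Formulation.}
We work in the model of \cite{KR26}. Agents $1,\dots,n$ arrive in this order. Agent $i$ has a finite set $X_i$ of outcomes, which includes $\emptyset$. The feasible profiles form a set $\mathcal F\subseteq X_1\times\dots\times X_n$ that is closed under replacing outcomes by $\emptyset$. We write $\vec x_{[i]}$ for the first $i$ entries of $\vec x$, padded with $\emptyset$.

The types $(v_i,B_i,\sigma_i)$ are independent across agents and have known distributions. Here $v_i:X_i\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$, $B_i\in(0,\infty]$ and $\sigma_i\in[0,1]$. The \emph{capped valuation} is $\hat v_i=\min\{v_i,B_i\}$. If all budgets are infinite, $\smin$ is the largest almost sure lower bound on all $\sigma_i$. Otherwise $\smin=0$.

\paragraph{Posted-Price Mechanisms.}
A \emph{menu} for agent $i$ is a function $q:X_i\to[0,\infty]$ with $q(\emptyset)=0$ that is infinite on outcomes that are no longer feasible. A \emph{posted-price mechanism} shows each agent a menu, which may depend on the past and on random coins, but not on the types of this or later agents. The entries of a menu are outcomes, not lotteries. A \emph{pricing rule} $\vec p$ is the deterministic case in which the menu is $p_i(\cdot\mid\vec x_{[i-1]})$.

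\paragraph{Agents' Objectives.}
An outcome $y$ is \emph{affordable} if $q(y)\le\hat v_i(y)$. The agent selects an affordable outcome that maximizes $v_i(y)-\sigma_iq(y)$. It is a \emph{value maximizer} if $\sigma_i=0$ and a \emph{utility maximizer} if $\sigma_i=1$. Our guarantees and lower bounds hold for every tie-breaking rule.

\paragraph{Combinatorial Auctions.}
In a combinatorial auction, outcomes are subsets of an item set $M$, feasible profiles consist of disjoint sets, and valuations are monotone. A valuation is \emph{XOS} if it is a maximum of nonnegative additive functions, and \emph{subadditive} if $v(S\cup S')\le v(S)+v(S')$ for all $S,S'$. It is \emph{unit-demand} if each bundle is worth as much as its best item. Unit-demand valuations are XOS.

\paragraph{Liquid Welfare Objective.}
Let $\LW(\vec x)=\sum_i\hat v_i(x_i)$, let $\OPT$ maximize it over $\mathcal F$, and assume that $W^*=\E[\LW(\OPT)]$ is finite. A mechanism is \emph{$C$-competitive} if its expected liquid welfare is at least $W^*/C$. We write $\Won$ for the best expected liquid welfare of an online algorithm that sees each type on arrival and ignores incentives.

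\section{Approximation Guarantees}

\subsection{Random Markups for One Agent}

We first compare an arbitrary agent with a utility maximizer whose valuation is $\hat v$. This comparison takes the place of the budget reduction in \cite{KR26}.

\begin{lemma}\label{lem:compare}
Suppose that an agent selects $z$ from a menu $q$.
\begin{enumerate}
\item[(a)] For every affordable $y$, either $\hat v(z)\ge\hat v(y)$ or $\hat v(z)-q(z)\ge\hat v(y)-q(y)$.
\item[(b)] Among the maximizers of $\hat v-q$, let $y$ have the least capped value. Then, for $0\le s\le\smin$,
\[
\hat v(z)-s\,q(z)\ge\hat v(y)-s\,q(y).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), suppose that $\hat v(z)<\hat v(y)$. Then $\hat v(z)<B$, so $\hat v(z)=v(z)$. Since the agent selected $z$,
\[
\sigma\,(q(y)-q(z))\ge v(y)-v(z)\ge\hat v(y)-\hat v(z)>0.
\]
As $\sigma\le1$, this gives $q(y)-q(z)\ge\hat v(y)-\hat v(z)$.

For (b), note that $y$ is affordable because $\hat v(y)-q(y)\ge0$. If $\hat v(z)<\hat v(y)$, then (a) shows that $z$ also maximizes $\hat v-q$, contrary to the choice of $y$. This proves the claim for $s=0$. If $s>0$, then $\hat v=v$ and $s\le\sigma$. The claimed inequality is affine in $s$ and holds at $0$ and at $\sigma$, so it holds in between.
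\end{proof}

Fix $0\le s<a<1$. Put $H(t)=t^{-1/(1-s)}$ and $t_0=a/s$, with $t_0=\infty$ if $s=0$. Let $\nu_{s,a}$ be the measure with density $H(t)/(t-a)$ on $[1,t_0)$ and, if $s>0$, an atom of mass $H(t_0)$ at $t_0$. The substitution $x=H(t)$ shows that its total mass is
\begin{equation}\label{eq:kappa}
\kappa_s(a)=\int_0^1\max\left\{1,\ \frac{1-s}{1-a\,x^{1-s}}\right\}dx .
\end{equation}
An \emph{$(s,a)$-markup} is a random number with law $\nu_{s,a}/\kappa_s(a)$. For $s=0$, its density is proportional to $1/(t(t-a))$ on $[1,\infty)$, and $\kappa_0(a)=-\ln(1-a)/a$.

\begin{lemma}\label{lem:markup}
Let $s\le\smin$ and $0\le s<a<1$. Fix a menu $p$ and a type, and let $z_t$ be the agent's selection from the menu $t\cdot p$. If $t$ is an $(s,a)$-markup, then
\[
\E_t\big[\hat v(z_t)-a\,p(z_t)\big]\ge\frac1{\kappa_s(a)}\max_y\{\hat v(y)-p(y)\}.
\]
\end{lemma}
\begin{proof}
Let $u(t)=\max_y\{\hat v(y)-t\,p(y)\}$, and let $y_t$ be a maximizer of least capped value. The function $u$ is nonnegative, nonincreasing and piecewise linear. Outside finitely many points, $u'(t)=-p(y_t)$.

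For finite $t\in[1,t_0]$, put $\theta=a/t\in[s,1)$. We have the identity
\[
\hat v(z_t)-a\,p(z_t)=\frac{1-\theta}{1-s}\big(\hat v(z_t)-s\,t\,p(z_t)\big)+\frac{\theta-s}{1-s}\big(\hat v(z_t)-t\,p(z_t)\big).
\]
The last term is nonnegative because $z_t$ is affordable. Applying Lemma~\ref{lem:compare}(b) to the first term gives
\begin{equation}\label{eq:gain}
\hat v(z_t)-a\,p(z_t)\ge\frac{t-a}{(1-s)\,t}\Big(u(t)+(1-s)\,t\,p(y_t)\Big).
\end{equation}
Multiplied by the density $H(t)/(t-a)$, the right side becomes, almost everywhere,
\[
\frac{H(t)u(t)}{(1-s)\,t}+H(t)\,p(y_t)=-(Hu)'(t).
\]
If $s=0$, this integrates to $u(1)$, since $H(t)u(t)\to0$. If $s>0$, it integrates to $u(1)-H(t_0)u(t_0)$. In that case the right side of \eqref{eq:gain} is at least $u(t_0)$ at $t=t_0$, so the atom contributes at least $H(t_0)u(t_0)$. In both cases $\int(\hat v(z_t)-a\,p(z_t))\,d\nu_{s,a}(t)\ge u(1)$. Dividing by $\kappa_s(a)$ proves the lemma.
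\end{proof}

\subsection{Pathwise Utility-Bounded Prices}

For a pricing rule $\vec p$, let
\[
U_i(\vec x_{[i-1]})=\E\Big[\max_{y\in X_i}\{\hat v_i(y)-p_i(y\mid\vec x_{[i-1]})\}\Big],
\]
where the expectation is over the type of agent $i$.

\begin{definition}\label{def:pub}
Let $\ALG$ map type profiles to feasible profiles. A pricing rule $\vec p$ is \emph{pathwise $(\lambda,\mu)$-UB} with respect to $\ALG$ if, for every $\vec x\in\mathcal F$,
\begin{equation}\label{eq:pub}
\sum_iU_i(\vec x_{[i-1]})+\mu\sum_ip_i(x_i\mid\vec x_{[i-1]})\ge\lambda\,\E[\LW(\ALG)].
\end{equation}
When $\ALG$ is not named, it is $\OPT$.
\end{definition}

The condition in \cite{KR26} amounts to \eqref{eq:pub} averaged over the outcome that $\vec p$ itself produces. On a given instance, that averaged inequality is too weak for our theorem. For example, take one unit-demand value maximizer with item values $1$ and $1+\varepsilon$, and prices $0$ and $1+\varepsilon$. The averaged inequality holds with $\mu=1$ and $\lambda$ close to $2$, so no mechanism can obtain substantially more than $\lambda W^*/2$.

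\begin{theorem}\label{thm:main}
Let $\vec p$ be pathwise $(\lambda,\mu)$-UB with respect to $\ALG$. Let $0\le s\le\smin$ with $s<\min\{1,\mu\}$, and let $a\in(s,1)$ be the unique solution of $a\,\kappa_s(a)=\mu$. Show each agent $i$ the menu $t_i\cdot p_i(\cdot\mid\vec z_{[i-1]})$, where $\vec z$ lists the agents' selections and the $t_i$ are independent $(s,a)$-markups. Then
\[
\E[\LW(\vec z)]\ge\frac{\lambda}{\kappa_s(a)}\,\E[\LW(\ALG)],\qquad\text{and}\qquad\kappa_s(a)<1+\mu-s.
\]
In particular, on every instance the choice $s=0$, $a=1-e^{-\mu}$ gives
\[
\E[\LW(\vec z)]\ge\lambda\,\frac{1-e^{-\mu}}{\mu}\,\E[\LW(\ALG)].
\]
\end{theorem}
\begin{proof}
The function $a\mapsto a\kappa_s(a)$ is continuous and strictly increasing. It equals $s$ at $a=s$ and diverges as $a\to1$. Hence the solution exists and is unique. Write $\kappa=\kappa_s(a)$.

The type and markup of agent $i$ are independent of each other and of the past. By Lemma~\ref{lem:markup},
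\[
\E\big[\hat v_i(z_i)-a\,p_i(z_i\mid\vec z_{[i-1]})\big]\ge\frac1\kappa\,\E\big[U_i(\vec z_{[i-1]})\big].
\]
We sum over the agents, use $a=\mu/\kappa$, and apply \eqref{eq:pub} to each realization of $\vec z$:
\[
\E[\LW(\vec z)]\ge\frac1\kappa\,\E\Big[\sum_iU_i(\vec z_{[i-1]})+\mu\sum_ip_i(z_i\mid\vec z_{[i-1]})\Big]\ge\frac\lambda\kappa\,\E[\LW(\ALG)].
\]
Since $a>s$, the integrand in \eqref{eq:kappa} is less than $(1-s)/(1-a)$ for $x<1$. Thus $\kappa-a\kappa<1-s$, that is, $\kappa<1+\mu-s$. For $s=0$, the equation for $a$ reads $-\ln(1-a)=\mu$.
\end{proof}

For a fixed order and tie-breaking rule, averaging shows that some deterministic vector $(t_1,\dots,t_n)$ has the same guarantee. Also, $(1-e^{-\mu})/\mu\ge(1-1/e)/\max\{1,\mu\}$. Budgets and mixed objectives therefore cost at most a factor $e/(e-1)$ relative to the bound for utility maximizers, compared with the factor $2$ in \cite[Corollary 3.4]{KR26}.

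Our first application uses the opportunity-cost prices of the optimal online algorithm, as in \cite{CC23,KR26}. Let $L_i(\vec x_{[i-1]})$ be the best expected liquid welfare that can be obtained online from agents $i,\dots,n$ after $\vec x_{[i-1]}$, with $L_{n+1}=0$. The \emph{Bellman price} of a feasible outcome $y$ is
\[
p_i(y\mid\vec x_{[i-1]})=L_{i+1}(\vec x_{[i-1]},\emptyset)-L_{i+1}(\vec x_{[i-1]},y).
\]
It is nonnegative because $\mathcal F$ is downward closed.

\begin{corollary}\label{cor:online}
Bellman prices satisfy $\sum_iU_i(\vec x_{[i-1]})+\sum_ip_i(x_i\mid\vec x_{[i-1]})=\Won$ for every $\vec x\in\mathcal F$. With $(0,1-1/e)$-markups, they obtain expected liquid welfare at least $(1-1/e)\Won$.
\end{corollary}
\begin{proof}
The Bellman equation gives $U_i(\vec x_{[i-1]})=L_i(\vec x_{[i-1]})-L_{i+1}(\vec x_{[i-1]},\emptyset)$. Adding the price of $x_i$ gives $L_i(\vec x_{[i-1]})-L_{i+1}(\vec x_{[i]})$, and these terms sum to $L_1=\Won$. Now apply Theorem~\ref{thm:main} with $\lambda=\mu=1$ and the optimal online algorithm as $\ALG$.
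\end{proof}

\subsection{Tightness}\label{sec:tight}

Our hard instances use agents who always take the most costly item they can afford. Divide the items into classes $1,\dots,K$, and let $\tp(S)$ be the highest class in $S$, with $\tp(\emptyset)=0$. A \emph{ladder agent} draws a level $k\in[K]\cup\{\infty\}$, and we write $F_\ell=\Pr[k\le\ell]$. It values $S$ at $r_{\tp(S)}$ if $\tp(S)\ge k$, and at $0$ otherwise. Here $0=r_0<r_1<\dots<r_K$, so the valuation is unit-demand. We write $h_\ell=\min\{r_\ell,B\}$ and use two variants:
\begin{enumerate}
\item[(L1)] There is no budget, $\sigma<1$, and $(1-\sigma)r_\ell>r_{\ell-1}$ for all $\ell\in[K]$.
\item[(L2)] The budget is $1$, $\sigma\in[0,1]$ is arbitrary, and $r_\ell=2\ell$.
\end{enumerate}
Both variants satisfy $r_\ell-\sigma h_\ell>r_{\ell-1}$.

\begin{lemma}\label{lem:ladder}
Give each item of class $\ell$ a cost $c_\ell\ge0$, and let $c(S)$ be the total cost of $S$. For every menu, the selection $z$ of a ladder agent satisfies
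\[
\E[\hat v(z)-c(z)]\le\max_{\ell\in[K]}F_\ell\,(h_\ell-c_\ell)^+.
\]
\end{lemma}
\begin{proof}
Call a nonempty bundle $S$ \emph{cheap} if its price is at most $h_{\tp(S)}$. A bundle of positive value is affordable exactly when it is cheap. Let $g$ be the highest top class of a cheap bundle, or $0$ if there is none. Note that $g$ does not depend on the level $k$.

If $k>g$, the agent obtains value $0$. If $k\le g$, no bundle with top class above $g$ is affordable. A cheap bundle with top class $g$ has objective at least $r_g-\sigma h_g>r_{g-1}$, so it is preferred to every bundle with a lower top class. Hence $\tp(z)=g$ and $\hat v(z)-c(z)\le h_g-c_g$.
\end{proof}

\begin{theorem}\label{thm:tight}
For all $\mu,\varepsilon>0$, there are an auction with i.i.d.\ unit-demand agents, a number $\lambda>0$ and a pathwise $(\lambda,\mu)$-UB pricing rule such that every posted-price mechanism has expected liquid welfare at most
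\[
(1+\varepsilon)\,\lambda\,\frac{1-e^{-\mu}}{\mu}\,W^*.
\]
The agents can be budget-free value maximizers, or they can have budget $1$ and any common price sensitivity. For $\mu=1$ we have $\lambda W^*=\Won$, so Corollary~\ref{cor:online} is tight as well.
\end{theorem}
\begin{proof}
Take $K$ classes of $K$ items each, and $n=\lceil\max\{1,\mu\}K^2\rceil$ ladder agents. An agent has each level $\ell\in[K]$ with probability $\mu K/n$, and level $\infty$ otherwise. Use either (L1) with $\sigma=0$ and $r_\ell=1+\ell/K^2$, or (L2). In both cases $1\le h_\ell\le1+1/K$. All asymptotics below are for $K\to\infty$.

We first bound the welfare of any mechanism. For $\gamma\in(0,1)$, set $c_\ell=(1+1/K)(1-\gamma K/\ell)^+$. A Riemann sum gives
\[
c(M)=K^2\,(I(\gamma)+o(1)),\qquad\text{where}\quad I(\gamma)=\int_\gamma^1\Big(1-\frac\gamma x\Big)dx=1-\gamma+\gamma\ln\gamma.
\]
Since $F_\ell=\mu K\ell/n$, we have $F_\ell(h_\ell-c_\ell)^+\le(1+1/K)\mu\gamma K^2/n$. Apply Lemma~\ref{lem:ladder} to each agent, conditioned on the past and on its menu. If $R$ is the set of items left after all $n$ agents, summing gives
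\begin{equation}\label{eq:ladder}
\E[\LW(\vec z)+c(R)]\le K^2\,\big(I(\gamma)+\mu\gamma+o(1)\big),
\end{equation}
uniformly over all mechanisms. For $\gamma=e^{-\mu}$, the right side is $K^2(1-e^{-\mu}+o(1))$.

Next we construct the pricing rule. Consider an auxiliary instance in which each level $\ell\in[K]$ has probability $K/n$ instead. Let $L$ be its optimal online welfare, and let $\vec p$ be its Bellman prices. The number $Z_\ell$ of its agents with level $\ell$ has mean $K$ and variance at most $K$. Giving each agent an item from the class of its own level, while supplies last, shows that
\begin{equation}\label{eq:greedy}
L\ge\sum_{\ell=1}^K\E[\min\{Z_\ell,K\}]\ge K\,(K-\sqrt K).
\end{equation}
An agent of level $\infty$ contributes nothing to $U_i$. Therefore $U_i$ in the real instance is $\mu$ times $U_i$ in the auxiliary instance. By the identity in Corollary~\ref{cor:online}, the left side of \eqref{eq:pub} equals $\mu L$ for every $\vec x$. So $\vec p$ is pathwise $(\lambda,\mu)$-UB with $\lambda=\mu L/W^*$. By \eqref{eq:ladder} and \eqref{eq:greedy}, every mechanism obtains at most $(1-e^{-\mu}+o(1))L$, which proves the bound. For $\mu=1$ the two instances coincide.
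\end{proof}

\section{Combinatorial Auctions}

\subsection{XOS Combinatorial Auctions}

We use the item contributions of \cite{FGL15}. For a type profile, take an additive function that supports $v_i$ on $\OPT_i$, and scale it so that its total on $\OPT_i$ is $\hat v_i(\OPT_i)$. Let $w_{ij}$ be the resulting weight of $j\in\OPT_i$, and set $w_{ij}=0$ for $j\notin\OPT_i$. Then
\begin{equation}\label{eq:support}
\hat v_i(S)\ge\sum_{j\in S}w_{ij}\qquad\text{for all }S\subseteq M.
\end{equation}
Put $w_j=\sum_iw_{ij}$ and $b_j=\E[w_j]$. At most one term of $w_j$ is nonzero, and $\sum_jb_j=W^*$.

\paragraph{General Upper Bounds.}
We first apply Theorem~\ref{thm:main} to prices proportional to the $b_j$.

\begin{theorem}\label{thm:xos}
Let $s\le\smin$, $0\le s<a<1$ and $\mu=a\kappa_s(a)$. For XOS agents and every arrival order, the item prices $p_j=b_j/(1+\mu)$ with independent $(s,a)$-markups have competitive ratio at most
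\[
\frac1a+\kappa_s(a).
\]
For $s=0$ and $a=1-1/\Gamma$, this ratio equals $\Gamma<3.147$.
\end{theorem}
\begin{proof}
Fix a feasible profile $\vec x$. Let $R_i$ be the set of items left when agent $i$ arrives, and let $R$ be the set left at the end. Draw a type profile and consider the bundle $\OPT_i\cap R_i$ restricted to items with $w_{ij}>p_j$. By \eqref{eq:support},
\[
\sum_iU_i(\vec x_{[i-1]})\ge\sum_i\sum_{j\in R_i}\E[(w_{ij}-p_j)^+]\ge\sum_{j\in R}\E[(w_j-p_j)^+]\ge\frac{\mu}{1+\mu}\sum_{j\in R}b_j.
\]
Moreover, $\mu\sum_{j\notin R}p_j=\frac\mu{1+\mu}\sum_{j\notin R}b_j$. The prices are therefore pathwise $(\frac\mu{1+\mu},\mu)$-UB. Theorem~\ref{thm:main} gives the ratio $\kappa_s(a)(1+\mu)/\mu=1/a+\kappa_s(a)$. For $s=0$ and $a=1-1/\Gamma$, this is $(1+\ln\Gamma)/(1-1/\Gamma)=\Gamma$.
\end{proof}

This improves on \cite{KR26} for every $s=\smin<1$. Their best ratio \cite[Proposition 4.4]{KR26} is the minimum of $1/a+(1-s)/(1-a)$ over $a\in[s,1)$. If the minimum is attained at some $a>s$, the improvement follows from $\kappa_s(a)<(1-s)/(1-a)$. If it is attained at $a=s$, we increase $a$ slightly and use $\kappa_s(a)=1+O((a-s)^2)$. For example, with $\smin=1/2$, the choice $a=3/4$ gives $\frac{16}9(\frac34+\ln2)<2.57$, against their $2.91\ldots$.

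\paragraph{Static Anonymous Prices.}
We cannot simply use one markup for all agents, because the available items would then be correlated with the markup. We instead choose prices that depend on the whole distribution of each $w_j$. For $\theta\in(0,1)$ and $p\ge0$, define
\begin{equation}\label{eq:phi}
\phi_{\theta,p}(w)=\min\{(1-\theta)w,\ (w-p)^+\}=(w-p)^+-\theta\,(w-p/\theta)^+.
\end{equation}

\begin{lemma}\label{lem:static}
For every $\theta\in(0,1)$ and every arrival order, static item prices $(p_j)_{j\in M}$ obtain expected liquid welfare at least
\[
\sum_{j\in M}\min\big\{\theta p_j,\ \E[\phi_{\theta,p_j}(w_j)]\big\}.
\]
\end{lemma}
\begin{proof}
Condition on the past when agent $i$ arrives, and let $R_i$ be the available set. Complete the type of agent $i$ to a profile using fresh independent samples for the other agents, and compute the $w_{ij}$ from this profile. The bundle $y=\{j\in R_i:w_{ij}>p_j\}$ is affordable by \eqref{eq:support}.

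Let $z_i$ be the agent's selection. In the first case of Lemma~\ref{lem:compare}(a), affordability of $z_i$ gives $\hat v_i(z_i)-\theta p(z_i)\ge(1-\theta)\hat v_i(y)$. In the second case, $\hat v_i(z_i)-\theta p(z_i)\ge\hat v_i(y)-p(y)$. By \eqref{eq:support}, both bounds are at least $\sum_{j\in R_i}\phi_{\theta,p_j}(w_{ij})$.

The completed profile is independent of $R_i$. Let $R$ be the final unsold set, so $R\subseteq R_i$ for all $i$. Taking expectations and summing over the agents yields
\[
\E[\LW(\vec z)]\ge\sum_j\Big(\Pr[j\notin R]\,\theta p_j+\Pr[j\in R]\sum_i\E[\phi_{\theta,p_j}(w_{ij})]\Big).
\]
The inner sum equals $\E[\phi_{\theta,p_j}(w_j)]$, because at most one $w_{ij}$ is nonzero and $\phi_{\theta,p_j}(0)=0$.
\end{proof}

\begin{theorem}\label{thm:static}
For XOS agents with arbitrary budgets and price sensitivities, there is a deterministic vector of static anonymous item prices that is $3.635$-competitive for every arrival order.
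\end{theorem}
\begin{proof}
We construct five price vectors and show that one of them works. Let
\[
\pi_1=\tfrac34,\qquad\pi_{k+1}=\pi_k(1+\pi_k),\qquad\theta_k=\frac1{1+\pi_k}.
\]
Then $\theta_k\pi_k=1-\theta_k$ and $\pi_{k+1}=\pi_k/\theta_k$. For each item $j$, choose $\xi_j\ge0$ such that
\[
\E[\phi_{\theta_1,\pi_1\xi_j}(w_j)]=(1-\theta_1)\,\xi_j.
\]
A solution exists because the left side is continuous, nonnegative and nonincreasing in $\xi_j$. Put $p_j^k=\pi_k\xi_j$ and $g_j^k=\E[\phi_{\theta_k,p_j^k}(w_j)]$. In particular, $g_j^1=\theta_1p_j^1$, $p_j^1=\frac74g_j^1$ and $\xi_j=\frac73g_j^1$.

For $w\ge p_j^2=p_j^1/\theta_1$, we have $\phi_{\theta_1,p_j^1}(w)=(1-\theta_1)w$. The choice of $\xi_j$ therefore implies
\begin{equation}\label{eq:tail}
\E\big[w_j\,\mathbf 1\{w_j\ge p_j^2\}\big]\le\xi_j.
\end{equation}
For $k\ge2$, it follows that $g_j^k\le(1-\theta_k)\xi_j=\theta_kp_j^k$. By Lemma~\ref{lem:static}, the vector $p^k$ obtains at least $G_k=\sum_jg_j^k$, for every $k\ge1$ and every order.

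It remains to compare the $G_k$ with $W^*$. Write $S_j^k=\E[(w_j-p_j^k)^+]$. The identity \eqref{eq:phi} gives $S_j^k=g_j^k+\theta_kS_j^{k+1}$, and \eqref{eq:tail} gives $S_j^6\le\xi_j$. Since $\theta_1\cdots\theta_{k-1}=\pi_1/\pi_k$,
\[
b_j\le p_j^1+S_j^1\le\frac74\,g_j^1+\sum_{k=1}^5\frac{\pi_1}{\pi_k}\,g_j^k+\frac{\pi_1}{\pi_6}\cdot\frac73\,g_j^1.
\]
The five ratios $\pi_1/\pi_k$ are at most $1$, $0.5715$, $0.2472$, $0.0613$ and $0.0047$. Also $\pi_6>26000$, so the last coefficient is below $0.0001$. Summing over the items gives $W^*\le3.635\max_{k\le5}G_k$. We post a vector $p^k$ that attains this maximum.
\end{proof}

\paragraph{Lower Bounds.}
We now answer the question of \cite{KR26}. We combine ladder agents with the rare high-value agents of the classical lower bound of $2$.

\begin{theorem}\label{thm:lower}
Consider unit-demand agents who all have the same known price sensitivity $\sigma$. The competitive ratio of every posted-price mechanism is at least
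\begin{enumerate}
\item[(a)] $2.188$, if $\sigma=0$ or if budgets are allowed;
\item[(b)] $2+(1-\sigma)^2/90$, if $\sigma<1$, even with three items and no budgets.
\end{enumerate}
\end{theorem}
\begin{proof}
Both instances assign a cost $c(j)$ to every item and end with one budget-free \emph{late agent} per item. The late agent for $j$ wants only $j$. With probability $\eta$ it is \emph{active} and has value $c(j)/\eta$, and otherwise it has value $0$. If the set $R$ remains when the late agents start to arrive, a mechanism obtains at most $c(R)$ from them in expectation. By contrast, the offline allocation can serve every active late agent, which yields $c(M)$ in expectation. With probability at least $1-|M|\eta$ none is active, and it can then use all items for the earlier agents.

\medskip\noindent\textbf{Part (a).} Take the ladder instance and costs from the proof of Theorem~\ref{thm:tight} with $\mu=1$, and append late agents with $\eta=K^{-3}$. By \eqref{eq:ladder}, every mechanism obtains at most $K^2(I(\gamma)+\gamma+o(1))$. By \eqref{eq:greedy},
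\[
W^*\ge c(M)+(1-1/K)\,K\,(K-\sqrt K)=K^2\,(I(\gamma)+1-o(1)).
\]
As $K\to\infty$, the resulting lower bound on the ratio tends to
\[
\frac{2-\gamma+\gamma\ln\gamma}{1+\gamma\ln\gamma},
\]
which exceeds $2.188$ at $\gamma=0.16$.

\medskip\noindent\textbf{Part (b).} Take three classes with one item each, and one ladder agent of variant (L1) with
\[
(r_1,r_2,r_3)=\Big(9,\ \frac{10}{1-\sigma},\ \frac{20}{(1-\sigma)^2}\Big),\qquad(F_1,F_2,F_3)=\Big(\frac19,\frac13,1\Big).
\]
Let $(d_1,d_2,d_3)=(9,3,1)$, $c_\ell=r_\ell-d_\ell\ge0$ and $C=c_1+c_2+c_3$. Before the ladder agent, for each item $\ell$, there arrives an \emph{early agent} who wants only that item and has the deterministic value $c_\ell$. The late agents come last.

The value that an early agent obtains is at most the cost of its bundle. By Lemma~\ref{lem:ladder}, the expected value of the ladder agent exceeds the expected cost of its bundle by at most $\max_\ell F_\ell d_\ell=1$. Every mechanism therefore obtains at most $C+1$.

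When no late agent is active, the offline allocation can give the ladder agent the item of its level $k$, and give the other two items to their early agents. This yields $C+d_k$, and $\E[d_k]=1+\frac23+\frac23=\frac73$. Thus $W^*\ge C+(1-3\eta)(C+\frac73)$. Letting $\eta\to0$ and using $C+1\le30/(1-\sigma)^2$, the ratio is at least
\[
\frac{2C+7/3}{C+1}=2+\frac1{3(C+1)}\ge2+\frac{(1-\sigma)^2}{90}.\qedhere
\]
\end{proof}

Together with \cite{FGL15}, this identifies when the ratio $2$ is attainable for XOS agents. Fix a nonempty set of allowed price sensitivities, and either allow or forbid budgets. A $2$-competitive posted-price mechanism exists if and only if budgets are forbidden and the set is $\{1\}$.

\subsection{Subadditive Combinatorial Auctions}

We use the following consequence of \cite[Theorem 1.1]{KMRS26}.

\begin{theorem}[\cite{KMRS26}]\label{thm:KMRS}
For independent, finitely supported, monotone subadditive valuations arriving in a known order, and every $\varepsilon>0$, some online algorithm obtains a $1/4-\varepsilon$ fraction of the expected optimal welfare.
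\end{theorem}

\begin{corollary}
For subadditive agents with finitely supported types and a known arrival order, Bellman prices with random markups have competitive ratio at most $4e/(e-1)<6.328$.
\end{corollary}
\begin{proof}
Capping preserves monotonicity and subadditivity. Applying Theorem~\ref{thm:KMRS} to the capped valuations gives $\Won\ge W^*/4$. The claim follows from Corollary~\ref{cor:online}.
\end{proof}

\section{Balanced Prices}

We recall the definition of \cite{DFKL20}, applied to capped valuations. For each $\vec x\in\mathcal F$, let $\mathcal F_{\vec x}$ be a nonempty set of profiles such that $(y_i,\vec x_{-i})\in\mathcal F$ for all $\vec y\in\mathcal F_{\vec x}$ and all $i$. For a capped profile $\hat{\vec v}$, write $O_{\vec x}(\hat{\vec v})=\max_{\vec y\in\mathcal F_{\vec x}}\LW(\vec y)$ and $A(\hat{\vec v})=\LW(\ALG(\hat{\vec v}))$.

\begin{definition}
Let $\alpha>0$ and $\beta_1,\beta_2\ge0$. Pricing rules $\vec p^{\hat{\vec v}}$, one for each capped profile in the support, are \emph{$(\alpha,\beta_1,\beta_2)$-balanced} with respect to $\ALG$ if, for all $\hat{\vec v}$, $\vec x\in\mathcal F$ and $\vec y\in\mathcal F_{\vec x}$,
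\begin{align}
\sum_ip_i^{\hat{\vec v}}(x_i\mid\vec x_{[i-1]})&\ge\frac1\alpha\big(A(\hat{\vec v})-O_{\vec x}(\hat{\vec v})\big),\label{eq:bal1}\\
\sum_ip_i^{\hat{\vec v}}(y_i\mid\vec x_{[i-1]})&\le\beta_1O_{\vec x}(\hat{\vec v})+\beta_2A(\hat{\vec v}).\label{eq:bal2}
\end{align}
If $\beta_2=0$, they are called \emph{$(\alpha,\beta_1)$-balanced}.
\end{definition}

The next proof follows the arguments of \cite{DFKL20} and \cite[Theorem 5.3]{KR26}, carried out for a fixed outcome.

\begin{theorem}\label{thm:balanced}
Suppose that the rules $\vec p^{\hat{\vec v}}$ are $(\alpha,\beta_1,\beta_2)$-balanced. Let $\mu>\alpha\beta_2$ and $\delta=\alpha/(\mu+\alpha\beta_1)$. Then $\vec p=\delta\,\E[\vec p^{\hat{\vec v}}]$ is pathwise $(\lambda,\mu)$-UB with respect to $\ALG$, for $\lambda=(\mu-\alpha\beta_2)/(\mu+\alpha\beta_1)$. With random markups, it obtains expected liquid welfare at least
\[
\frac{\mu-\alpha\beta_2}{\mu+\alpha\beta_1}\cdot\frac{1-e^{-\mu}}{\mu}\cdot\E[\LW(\ALG)].
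\]
If $\beta_2=0<\beta_1$, the choice $\mu=\ln T$ makes this $\E[\LW(\ALG)]/T$, where $T>1$ solves $T-\ln T=1+\alpha\beta_1$.
\end{theorem}
\begin{proof}
Fix $\vec x\in\mathcal F$, and put $O=\E[O_{\vec x}(\hat{\vec v})]$ and $A=\E[A(\hat{\vec v})]$. Draw a capped profile and let $\vec y$ maximize its liquid welfare over $\mathcal F_{\vec x}$. Each $y_i$ is feasible after $\vec x_{[i-1]}$. Averaging \eqref{eq:bal2} over the independent profile that defines the prices gives
\[
\sum_iU_i(\vec x_{[i-1]})\ge\E\Big[\sum_i\big(\hat v_i(y_i)-p_i(y_i\mid\vec x_{[i-1]})\big)\Big]\ge(1-\delta\beta_1)\,O-\delta\beta_2A.
\]
Since $\mu\delta/\alpha=1-\delta\beta_1$, averaging \eqref{eq:bal1} gives
\[
\mu\sum_ip_i(x_i\mid\vec x_{[i-1]})\ge(1-\delta\beta_1)(A-O).
\]
The two bounds add up to $(1-\delta\beta_1-\delta\beta_2)A=\lambda A$, and Theorem~\ref{thm:main} applies. For $\beta_2=0$ and $\mu=\ln T$, the guarantee is $(1-1/T)/(\ln T+\alpha\beta_1)=1/T$.
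\end{proof}

Appendix~\ref{app} applies this theorem to MPH-$k$ valuations and to matroid constraints.

\section{Conclusion}

When budgets or value maximizers are present, $(1-e^{-\mu})/\mu$ is exactly the factor that posted prices can guarantee from a pathwise utility bound. For XOS agents, item prices beat the ratio $4$, and no posted-price mechanism reaches $2$ outside the budget-free quasilinear setting. We have not determined the optimal XOS ratio, which lies between $2.188$ and $3.147$. We also leave open whether deterministic static anonymous prices can match random markups, and what the optimal form of Theorem~\ref{thm:main} is for $\smin>0$.

\appendix
\section{Further Applications}\label{app}

Both applications use balanced prices from \cite{DFKL20}, in the form recalled in \cite[Appendix A]{KR26}.

\subsection{MPH-\texorpdfstring{$k$}{k} Valuations}

A monotone valuation is MPH-$k$ if it is a maximum of functions $S\mapsto\sum_{S'\subseteq S}w(S')$, where $w\ge0$ is supported on nonempty sets of size at most $k$. This class is closed under capping \cite[Appendix A.1]{KR26}. It admits item prices that are $(1,1,k-1)$-balanced with respect to $\OPT$ \cite{DFKL20}. Theorem~\ref{thm:balanced} with $\mu=2k-1$ has $\lambda=1/2$ and gives the competitive ratio
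\[
\frac{4k-2}{1-e^{1-2k}}.
\]
This is less than $4k$ because $e^{2k-1}>2k$. It differs from the bound $4k-2$ of \cite{DFKL20} for budget-free utility maximizers by a term that is exponentially small in $k$.

\subsection{Matroid Constraints}

Suppose that the ground set of a matroid is partitioned among the agents. Each agent has an XOS valuation on its own part, and the union of the selected sets must be independent. This setting admits $(1,1)$-balanced prices with respect to $\OPT$ \cite{DFKL20}, and capped XOS valuations remain XOS \cite{KR26}. Theorem~\ref{thm:balanced} gives the ratio $\Gamma<3.147$ for arbitrary budgets and price sensitivities, improving the ratio $4$ of \cite{KR26}.

\end{document}
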